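# Two-Sided Error Bounds for PINNs Beyond Shock Formation: The Median Speed Law and Its Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a hard-constrained physics-informed neural network (PINN) computes for a scalar conservation law when its strong-form loss, weighted by $e^{-\mu t}$, is minimized almost exactly. The results cover every space dimension, every $C^2$ flux, all Lipschitz data and every $L^p$ loss with $1<p<\infty$. For fixed $\mu$, the error stays bounded away from zero once shocks form. As $\mu\to\infty$, the networks are enclosed, at an algebraic rate, between solutions of a different evolution law. In that law a shock moves at the *median* of the characteristic speeds across the jump, whereas the Rankine–Hugoniot condition prescribes their *mean*. The method therefore converges to the entropy solution for all data if and only if the flux has degree at most two. We then give an explicit first-order loss, with no test functions and no entropy penalty, whose near-minimizers converge to the entropy solution for every flux. The bounds are driven by an optimality gap. We show that upper certificates that use only the size of the residual cannot tend to zero.

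## 1. Introduction

Error certificates for PINNs rest on the principle that a smaller residual means a better approximation. Huseynov, Ahmadova and Bashirov [1] derive lower and upper certificates of this kind for ordinary differential equations, and propose training on the upper one, an exponentially weighted integral of the residual. Their nonlinear lower bound vanishes when the initial condition is imposed exactly. They leave that case and partial differential equations open. We study these questions for conservation laws, where shocks invalidate the principle itself.

**Literature review.** PINNs were introduced in [2], and residual-based upper certificates appear in [3]. Their failure on the Buckley–Leverett equation was observed in [4]. Chaumet and Giesselmann [5] show that the $L^2$ residual of a smoothed shock diverges as the profile sharpens. The preprints [6, 7] analyze smeared and displaced viscous shocks. Error bounds past shock formation are known when the loss is replaced by weak or entropy residuals [8, 9], or by a relaxation system [10]. To our knowledge, the limit of strong-form minimizers for general data has not been identified.

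Several ideas below are borrowed. Exponential weights are related to causal training [11] and to elliptic regularization [12, 13]. Our notion of solution adapts Giga's viscosity solutions with shocks [14]. We use calibrations on subgraphs [15], and the logarithmic transform and doubling of variables from viscosity theory [16]. The corrected loss is built from Huber's function [17]. It has precursors in gradient-weighted moving finite elements [18] and in Brenier's $L^2$ formulation [19]. That nonconservative schemes can misplace shocks is classical [20].

**Organization and contributions.** The main results are:

- a lower error bound for systems in any dimension, which *increases* as the residual decreases (Theorem 1);
- an obstruction to upper certificates based on residual size (Theorem 2);
- existence and stability for the limiting law (Theorems 3 and 4);
- a two-sided enclosure of every near-minimizer, which is the principal result (Theorem 5);
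- a characterization of the fluxes for which the usual loss converges, and a loss that converges for all fluxes (Corollaries 1 and 2).

Section 2 sets up the problem, and Section 3 proves the estimates. Sections 4 and 5 apply them to networks and training. Section 6 treats a planar shock, and Section 7 states the limitations.

**Notation.** Let $Q=[0,T)\times\mathbb T^d$, with $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $z=(t,x)$, $D=(\partial_t,\nabla)$, $e_0=(1,0)\in\mathbb R^{1+d}$ and $p'=p/(p-1)$. The norm $\|\cdot\|_p$ is taken over $Q$. Unless stated otherwise, positive constants $c,C$ depend only on the fixed data $f,u_0,T,d,p,\lambda$.

## 2. Problem Description

Let $f\in C^2(\mathbb R;\mathbb R^d)$, let $u_0$ be Lipschitz on $\mathbb T^d$, and consider

$$\partial_tu+\operatorname{div}f(u)=0,\qquad u(0,\cdot)=u_0. \tag{1}$$

Put $I=[\min u_0,\max u_0]$ and $M=\|u_0\|_\infty+1$. By Kruzhkov's theory [21], the entropy solution $u$ belongs to $BV(Q;I)$, conserves mass and depends monotonically on $u_0$. For $\beta\in\mathbb R$ and $0\le\varphi\in C_c^1(Q)$ it satisfies

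$$\iint_{\beta<\xi<u(z)}\big(\partial_t\varphi+f'(\xi)\cdot\nabla\varphi\big)\,d\xi\,dz+\int(u_0-\beta)_+\varphi(0,x)\,dx\ge0. \tag{2}$$

Let $\mathcal A$ consist of the Lipschitz functions $v$ on $\overline Q$ with $v(0,\cdot)=u_0$. The residual is $R_v=\partial_tv+\operatorname{div}f(v)$. For $\lambda\ge0$, $r\in\mathbb R$ and $q\in\mathbb R^d$, define

$$N(r,q)=\inf_{\ell>\lambda|q|}\frac12\Big(\ell+\frac{r^2}{\ell}\Big)=\begin{cases}|r|,&|r|\ge\lambda|q|,\\[1mm] \dfrac{\lambda^2|q|^2+r^2}{2\lambda|q|},&|r|<\lambda|q|.\end{cases} \tag{3}$$

The first expression shows that $N$ is a seminorm with $N(r,q)\ge|r|$. For $P=(P_0,P')\in\mathbb R^{1+d}$, set $\Phi(\xi,P)=N(P_0+f'(\xi)\cdot P',P')$. Given $1<p<\infty$ and $\mu\ge0$, the loss and the optimality gap are

$$J(v)=\int_Qe^{-\mu t}\,\Phi(v,Dv)^p\,dz,\qquad \delta(v)=J(v)-\inf_{\mathcal A}J. \tag{4}$$

For $\lambda=0$ the integrand is $e^{-\mu t}|R_v|^p$. The usual PINN has $\lambda=\mu=0$ and $p=2$.

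Each loss determines a shock speed.

**Lemma 1 (The selected speed).** *For $b\le a$ and $q\in\mathbb R^d$, put*

$$\phi(r)=f'\big(b+r(a-b)\big)\cdot q,\qquad F(s)=\int_0^1N(\phi(r)-s,q)\,dr.$$

*Then $F$ has a unique minimizer $H=H(b,a,q)$, with the following properties.*

1. *$H$ is odd and homogeneous of degree one in $q$, and $\min\phi\le H\le\max\phi$. For fixed $q$, it is nondecreasing and $1$-Lipschitz in $\phi$ for the supremum norm.*
2. *If $a,b\in[-3M,3M]$, $|q|\le1$ and $0<h\le1$, then $F(H+h)-F(H)\ge ch^3$.*
3. *If $\lambda=0$, then $H$ is the median of $\phi$. If $f'$ is affine on $[b,a]$, or if $\lambda\ge\operatorname{diam}f'([b,a])$, then $H$ is the mean of $\phi$. For $b<a$ this reads*

$$H(b,a,q)=\frac{f(a)-f(b)}{a-b}\cdot q. \tag{5}$$

*Proof.* The function $N(\cdot,q)$ is even, convex and strictly increasing on $[0,\infty)$. Its second derivative is the uniform measure of mass $2$ on $[-\lambda|q|,\lambda|q|]$, possibly a point mass. Minimizers therefore exist and lie in $[\min\phi,\max\phi]$. Let $H$ be one of them.

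If $\phi<H+h/2$ everywhere, then

$$F(H+h)-F(H)\ge F(H+h)-F(H+h/2)\ge N(h/2,q)-N(0,q)\ge ch^2.$$

Otherwise $\phi$ takes the value $H+h/2$, so $|\phi-H-h/2|\le h/8$ on a set of measure at least $ch$. At points of $[-h/8,h/8]$, the second difference of $N(\cdot,q)$ with step $h/2$ is at least $ch^2$. Hence

$$F(H+h)-F(H)\ge F(H+h)-2F(H+h/2)+F(H)\ge ch^3.$$

This proves assertion 2. With other constants it proves uniqueness for all $a,b,q$.

The one-sided derivatives of $F$ do not increase when $\phi$ increases, and adding a constant to $\phi$ translates $F$. Together with the homogeneity of $N$, this gives assertion 1. For $\lambda=0$, $F$ is the mean absolute deviation. If $\phi$ is affine, $F$ is symmetric about the mean. If $|\phi-\int\phi|\le\lambda|q|$ and $\lambda|q|>0$, then (3) gives $F'(\int\phi)=0$. ∎

**Definition (The $H$-law).** Consider, for $C^2$ functions $Y$ and points $z_0$ with $t_0>0$, the inequality

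$$\partial_tY(z_0)+H\big(b,a,\nabla Y(z_0)\big)\ge0. \tag{6}$$

- A bounded upper semicontinuous $\overline w$ is a *subsolution* if (6) holds whenever $b\le a=\overline w(z_0)$ and $z_0$ is a local maximum of $Y$ on $\{\overline w\ge b\}$.
- A bounded lower semicontinuous $\underline w$ is a *supersolution* if (6) holds whenever $a\ge b=\underline w(z_0)$ and $z_0$ is a local maximum of $Y$ on $\{\underline w\le a\}$.
- A measurable $w$ is a *solution with datum $u_0$* if $\underline w\le w\le\overline w$ for such a pair with $\overline w(0,\cdot)\le u_0\le\underline w(0,\cdot)$.

For $b=a$, this expresses (1) in terms of level sets. For $b<a$, it assigns the normal speed $H(b,a,n)$ to a jump.

**Main Problem.** Bound $\|v-u\|_1$ from below and above for a trained $v\in\mathcal A$, on time intervals that contain shocks. Decide for which losses this error tends to zero.

## 3. A Posteriori Error Estimation: Lower and Upper Bounds Past Shocks

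### 3.1. What the size of the residual can certify

The first result also holds for systems.

**Theorem 1 (A small residual forces a large error).** *Let (1) be a system whose flux and entropy pair are $C^2$ near a compact convex set $\mathcal K$, and denote the entropy by $U$. Let $u\in BV(Q;\mathcal K)$ be a weak solution with*

$$\mathcal D=\int_Q\big(U(u_0)-U(u)\big)>0.$$

*Then every Lipschitz $v:\overline Q\to\mathcal K$ with $v(0,\cdot)=u_0$ satisfies*

$$\|v-u\|_1\ge\frac{c}{1+\|R_v\|_p^{p'}},$$

*where $c$ depends also on $U$, $\mathcal K$, $\mathcal D$ and $|u|_{BV}$.*

*Proof.* Put $E=\|v-u\|_1$. The chain rule gives

$$\int_Q\big(U(v)-U(u_0)\big)=\int_Q(T-t)\,U'(v)\cdot R_v.$$

Reflect $U'(u)$ in time and mollify at scale $r\le\min(1,T)$. The result $g$ satisfies $\|g-U'(u)\|_1\le Cr$ and $|Dg|\le C/r$. Testing the equations for $v$ and $u$ with $(T-t)g$ gives $|\int_Q(T-t)g\cdot R_v|\le CE/r$. Moreover, $\|U'(v)-g\|_{p'}\le C(E+r)^{1/p'}$. Therefore

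$$\mathcal D\le C_1E/r+C\|R_v\|_p(E+r)^{1/p'}.$$

In particular $E>0$. Take $r=2C_1E/\mathcal D$ if this value is admissible. If it is not, then already $E\ge c$. ∎

A shock smeared over width $\ell$ has error of order $\ell$ and $\|R_v\|_p^{p'}$ of order $1/\ell$, which matches the exponent. From now on the equation is scalar.

**Theorem 2 (Obstruction to residual upper certificates).** *Suppose that, for every Lipschitz $v$, the number $\mathcal C(v)$ bounds the $L^1(Q)$ distance from $v$ to the entropy solution with datum $v(0,\cdot)$. Suppose also that $\mathcal C(v\vee k)\le\mathcal C(v)$ for all constants $k$. Then every $v\in\mathcal A$ satisfies*

$$\mathcal C(v)\ge\tfrac12\sup_k\mathcal D_k,\qquad \mathcal D_k=\int_Q\big(u_0\vee k-u\vee k\big).$$

*Proof.* The entropy solution with datum $u_0\vee k$ conserves mass. Hence

$$\mathcal C(v)\ge\mathcal C(v\vee k)\ge\int_Q(u_0\vee k-v\vee k)\ge\mathcal D_k-\|v-u\|_1\ge\mathcal D_k-\mathcal C(v).\qquad∎$$

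The supremum is positive as soon as $u$ dissipates entropy. The monotonicity hypothesis holds for every nondecreasing function of weighted integrals or suprema of $|R_v|$ and $|\nabla v|$. We therefore turn from the size of the loss to its optimality gap.

### 3.2. A local estimate for near-minimizers

**Lemma 2 (Averaged truncation).** *Let $v\in\mathcal A$ satisfy $|v|\le M$ and $\delta(v)\le\delta$. Let $Z\ge0$ be $C^1$ on $\overline Q\times(-\infty,M+1]$. Assume that $Z$ vanishes for all sufficiently negative $\xi$, that $Z_\xi>0$ wherever $Z>0$, and that $Z(0,x,u_0(x))=0$. Then*

$$\int_Qe^{-\mu t}Z(z,v)\,\Phi(v,Dv)^p\le\delta\|Z\|_\infty+\iint_{\xi<v,\ Z>0}e^{-\mu t}\,\frac{\Phi(\xi,DZ)^p}{Z_\xi^{\,p-1}}. \tag{7}$$

*Proof.* For $s>0$ let $V_s(z)=\max\{\xi\le M:Z(z,\xi)\le s\}$. By the implicit function theorem, $V_s$ is Lipschitz. Also $V_s(0,\cdot)\ge u_0$, so $v\wedge V_s\in\mathcal A$. The inequality $J(v)\le J(v\wedge V_s)+\delta$ becomes

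$$\int_{v>V_s}e^{-\mu t}\Phi(v,Dv)^p\le\delta+\int_{v>V_s}e^{-\mu t}\Phi(V_s,DV_s)^p.$$

The domain of integration is $\{Z(z,v)>s\}$, and there $DV_s=-DZ/Z_\xi$. Integrate over $0<s<\|Z\|_\infty$ and substitute $s=Z(z,\xi)$ on the right. ∎

The next lemma says that a near-minimizer cannot keep up with a front moving faster than $H$.

**Lemma 3 (Local estimate).** *There are $c_0,C_0>0$ with the following property. Let $v$ be as in Lemma 2, and let*

$$-2M\le b\le a\le M,\qquad 0<h\le1,\qquad 0<\rho,\eta\le c_0h^3,\qquad K\ge1.$$

*Let $z_0\in Q$ satisfy $t_0+\rho<T$. Within $Q$, let $\mathcal B$ be the closed ball of radius $\rho$ about $z_0$, and $\mathcal B'$ the open ball of radius $\rho/2$. Assume that $u_0(x)<b-2\eta$ whenever $(0,x)\in\mathcal B$. Let $Y\in C^2(\mathcal B)$ satisfy*

$$Y(z_0)=0,\qquad |DY|,|D^2Y|\le1,\qquad \partial_tY(z_0)+H(b,a,\nabla Y(z_0))\le-h.$$

*Put $\Gamma=K/(\rho\eta)$ and $\omega=e^{\mu(KY-t)}$. If $\mu\ge C_0\Gamma^4$, then*

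$$\int_{\mathcal B'}\big(v-a+\tfrac\eta2\big)_+\omega\le e^{\sqrt\mu}\Big[\delta e^{\mu K\rho}+\int_{\mathcal B\setminus\mathcal B'}(v-b+2\eta)_+\omega+\int_{\mathcal B}(v-a-\eta)_+\omega\Big]. \tag{8}$$

*Proof.* **Step 1: the speed condition.** Define

$$g(z,\xi)=\frac{\Phi(\xi,DY)-\Phi(\xi,DY+he_0)}{h}.$$

Then $|g|\le1$, and $g$ is $C/h$-Lipschitz. Convexity and homogeneity give

$$\Phi(\xi,KDY-e_0)-\Phi(\xi,KDY)\ge g(z,\xi). \tag{9}$$

Put $s=-\partial_tY(z_0)\ge H+h$. By convexity and Lemma 1, the average of $g(z_0,\cdot)$ over $[b,a]$, or its value if $b=a$, is

$$\frac{F(s)-F(s-h)}h\ge\frac{F(H+h)-F(H)}h\ge2\theta,\qquad\theta=ch^2.$$

Choose $c_0$ so small that $\rho\le\theta$ and $g$ varies by at most $\theta/8$ over distances $\rho+2\eta$. Then

$$G(\xi)=\int_{b-2\eta}^{\xi}\big(g(z_0,\xi')-\theta\big)\,d\xi'$$

is positive on $[a-\eta,a+\eta]$. Indeed, the endpoints of integration are within $2\eta$ of $b$ and $a$, and averages can be compared by affine reparametrization. Let $\beta$ be the largest zero of $G$ in $[b-2\eta,a-\eta]$. Then $G>0$ on $(\beta,a+\eta]$, and $g(z_0,\beta)\ge\theta$.

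**Step 2: test functions.** We work on $\mathcal B\times[\beta,M+1]$. Mollification gives a $C^1$ function $B$, with first derivatives bounded by $CK$, such that

$$\theta/16\le B-\Phi(\xi,KDY)\le\theta/8.$$

Mollify $\Phi(\xi,\cdot)$ at a sufficiently small scale $c\theta$, and let $\kappa(z,\xi)$ be the gradient of the result at $e_0-KDY$. As an average of subgradients of a seminorm, it satisfies

$$\kappa\cdot P\le\Phi(\xi,P)\ \text{ for all }P,\qquad \kappa\cdot(e_0-KDY)\ge\Phi(\xi,KDY-e_0)-\theta/8.$$

Also $|D\kappa|\le CK/\theta\le C\Gamma$.

Let $\widetilde G(\xi)$ be the value of $G$ at the point of $[\beta,a+\eta]$ nearest to $\xi-\eta$. This function is nonnegative and vanishes for $\xi\le\beta+\eta$. For almost every $\xi\in(\beta,a+\eta)$ it satisfies $\widetilde G'\le g(z,\xi)-7\theta/8$. With $k=CK/\theta\ge2$ and $C$ large, put

$$y(z,\xi)=\frac{\widetilde G(\xi)}{p-1}+\frac{B(z,\xi)(\xi-\beta)}k.$$

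Then $y$ and $y_\xi$ are bounded by $C$, and

$$(p-1)y_\xi\le g-3\theta/4\qquad\text{for a.e. }\xi\in(\beta,a+\eta). \tag{10}$$

Define $A=(\xi-\beta)_+^k$ for $\xi\le\beta+\eta$, and continue it by $A_\xi=AB/y$. This equation holds for all $\xi>\beta$. We have $B/y\le k/(\xi-\beta)$ and $|Dy|/y\le|DB|/B\le C\Gamma$. Integrating $D(B/y)$ from $\beta+\eta$ gives the first of the bounds

$$|DA|\le C\Gamma^3A,\qquad A\le e^{C\Gamma^2},\qquad Ay^{p-1}\ge e^{-C\Gamma^2}\ \text{ for }\xi\ge\beta+\eta/2. \tag{11}$$

The others follow from $A\le C^k$ and, in the stated range, $A\ge(\eta/2)^k$ and $y\ge\theta\eta/(32k)$.

Take a smooth cutoff $0\le\zeta\le1$ supported in $\mathcal B$, with $\zeta=1$ on $\mathcal B'$ and $|D\zeta|\le C/\rho$. Set

$$Z=\zeta^pe^{\mu KY}A,\qquad \sigma=e^{-\mu t}Z(\mu y)^{p-1}\kappa,$$

and extend both by zero for $\xi\le\beta$ and outside $\mathcal B$. Lemma 2 applies to $Z$.

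**Step 3: integration by parts.** The Lipschitz field $\int_\beta^{v(z)}\sigma(z,\xi)\,d\xi$ vanishes at $t=0$ and $t=T$, so its space-time divergence has integral zero. By Young's inequality,

$$-\iint_{\xi<v}\operatorname{div}_z\sigma=\int_Q\sigma(z,v)\cdot Dv\le\int_Qe^{-\mu t}Z(z,v)\Big[\frac{\Phi(v,Dv)^p}p+\frac{(\mu y(z,v))^p}{p'}\Big].$$

Apply (7) to the first term, and write the second as an integral of its $\xi$-derivative. This gives

$$\iint_{\xi<v}W\le\delta\|Z\|_\infty, \tag{12}$$

where $W=0$ if $Z=0$, and otherwise

$$W=-\operatorname{div}_z\sigma-e^{-\mu t}\Big[\frac{\Phi(\xi,DZ)^p}{p\,Z_\xi^{\,p-1}}+\frac{\mu^p}{p'}\,\partial_\xi(Zy^p)\Big].$$

**Step 4: the sign of $W$.** On $\mathcal B'$ we have $\Phi(\xi,DZ)\le\mu ZB$, by (11) and $\mu\ge C_0\Gamma^4$. Furthermore,

$$Z_\xi=ZB/y,\qquad \partial_\xi(Zy^p)=Zy^{p-1}(B+py_\xi).$$

Consequently, on $\mathcal B'$,

$$W\ge\mu^p\omega Ay^{p-1}\Big[\kappa\cdot(e_0-KDY)-B-(p-1)y_\xi-C\Gamma^3/\mu\Big].$$

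By (9) and (10), the bracket is at least $\theta/4$ for $\beta<\xi<a+\eta$. Thus $W\ge0$ there, and $W\ge\mu^pe^{-C\Gamma^2}\omega$ for $a-\eta/2<\xi<a+\eta$.

Everywhere we have $|W|\le\mu^pe^{C\Gamma^2}\omega$. The cutoff causes no singularity, because $|DZ|^p$ and $Z_\xi^{p-1}$ both contain the factor $\zeta^{p(p-1)}$. Finally, $\|Z\|_\infty\le e^{\mu K\rho+C\Gamma^2}$. Insert these bounds into (12), and add the contribution of the levels above $a+\eta$ to both sides. For $C_0$ large this is (8). ∎

The exponent $p$ only rescales $y$ in (10). This is why the selected speed does not depend on $p$.

### 3.3. The limiting law

Put $L=(1+\operatorname{Lip}u_0)(1+\max_{|\xi|\le3M}|f'(\xi)|)$.

**Lemma 4 (Comparison).** *If a subsolution $\overline w$ and a supersolution $\underline w$ satisfy $\overline w<\underline w$ initially, then $\overline w<\underline w$ on $Q$.*

*For $|\gamma|\le1$, both envelopes of any solution with datum $u_0+\gamma$ take values in $I+\gamma$. They lie within $Lt$ of that datum for $t<\min(T,1/L)$.*

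*Proof.* Suppose the closed set $\{(z,z'):\overline w(z)\ge\underline w(z')\}$ meets the diagonal. On it, minimize

$$\Theta=\frac{|z-z'|^2}{\tau}+\frac1{T-t}+\frac1{T-t'}.$$

As $\tau\to0$, minimizers approach the diagonal. Both times are eventually positive, by the strict initial inequality and semicontinuity.

At a minimizer put $a=\overline w(z)$ and $b=\underline w(z')$. Then $-\Theta(\cdot,z')$ is maximal at $z$ on $\{\overline w\ge b\}$, and $-\Theta(z,\cdot)$ is maximal at $z'$ on $\{\underline w\le a\}$. Add the two inequalities (6). The spatial gradients are opposite and $H$ is odd, so $\Theta_t+\Theta_{t'}\le0$. This is false.

Constants are sub- and supersolutions, which gives the range. A smooth $\psi$ with $\partial_t\psi+f'(\psi)\cdot\nabla\psi>0$ is a supersolution: in the definition, either $DY=0$, or $a=b$ and $DY$ is a positive multiple of $D\psi$. Compare with a mollification of $u_0+\gamma$, increased by $Lt$ and by a small constant. The lower bound is symmetric. ∎

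**Theorem 3 (Existence and consistency).** *The $H$-law has a solution for every Lipschitz datum. If $H$ is the mean for all $b\le a$ in $I$, then the entropy solution is such a solution.*

*Proof.* For existence, take $\mu=n$ and choose $v_n\in\mathcal A$ with gap at most $e^{-n^2}$. Clipping to $I$ does not increase $J$, so assume $v_n\in I$. Call a point of $Q\times\mathbb R$ *negligible* if it has a neighborhood $\mathcal N$ with

$$n^{-1}\log\big|\mathcal N\cap\{\xi<v_n(z)\}\big|\to-\infty.$$

The remaining points form a closed set that is stable under decreasing $\xi$. It therefore equals $\{\xi\le\overline w(z)\}$ for an upper semicontinuous $\overline w:Q\to I$. Define $\underline w$ likewise from the sets $\{\xi>v_n(z)\}$. No point is negligible for both families, so $\underline w\le\overline w$.

For consistency, let instead $\{\xi\le\overline w\}$ be the support of Lebesgue measure restricted to $\{\xi<u\}$, and define $\underline w$ symmetrically. Then $\underline w\le u\le\overline w$ after changing $u$ on a null set.

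By the symmetry $v\mapsto-v$, $f\mapsto-f(-\,\cdot)$, it suffices in both cases to treat $\overline w$. Suppose (6) fails for some $z_0,b,a,Y$. Then $b\in I$, since otherwise $DY(z_0)=0$. If instead $a=\overline w(0,x_0)>u_0(x_0)$, take $z_0=(0,x_0)$, $b\in(u_0(x_0),a)$ and $Y=-t$.

Replace $Y$ by a small positive multiple of $Y-Y(z_0)-|z-z_0|^2$. For some $h>0$ and all small $\rho,\eta$, the hypotheses of Lemma 3 on $Y$ and $u_0$ hold. Moreover, $Y<0$ on $\mathcal B\cap\{\overline w\ge b\}$ except at $z_0$. Fix $\rho$. By compactness we can then choose $\eta,\nu>0$ so that

$$Y<-2\nu\quad\text{on}\quad\big((\mathcal B\setminus\mathcal B')\cap\{\overline w\ge b-2\eta\}\big)\cup\big(\mathcal B\cap\{\overline w\ge a+\eta\}\big). \tag{13}$$

*Existence.* Fix a neighborhood of $(z_0,a)$ in which $z\in\mathcal B'$, $Y>-\nu$ and $\xi>a-\eta/2$. For some finite $S$ and infinitely many $n$, it meets $\{\xi<v_n\}$ in measure at least $e^{-Sn}$. The left side of (8) is then at least $e^{-n(K\nu+T+S)}$.

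On the right side of (8), the points with $Y\ge-2\nu$ lie in a compact set of negligible points, by (13). For fixed $K$ and large $n$, the right side is therefore at most $Ce^{\sqrt n-2nK\nu}$. Choosing $K\nu>T+S$ gives a contradiction.

*Consistency.* Put $g=-\partial_tY-f'(\xi)\cdot\nabla Y$. Its average over $[b,a]$ at $z_0$ is at least $h$. Construct $\beta<a$ as in Step 1 of Lemma 3, with $\theta=h/2$. Then

$$\int_\beta^\xi g(z,\xi')\,d\xi'\ge\tfrac h4(\xi-\beta)\qquad(z\in\mathcal B,\ \beta\le\xi\le a+\eta).$$

Use $\varphi=\zeta e^{KY}$ in (2). The initial term vanishes, and (13) gives

$$\int_{\mathcal B'}(u-\beta)_+e^{KY}\le C'e^{-2K\nu}.$$

The left side is at least $c'e^{-K\nu}$, because $\overline w(z_0)=a>\beta$. Here $c',C'>0$ are independent of $K$, so $K\to\infty$ gives a contradiction. ∎

For each $\gamma$, fix a solution $w_\gamma$ with datum $u_0+\gamma$. By Lemma 4 this family is increasing. Set

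$$\Omega(\gamma)=\|w_\gamma-w_{-\gamma}\|_1\qquad(\gamma>0).$$

If $\Omega(\gamma)\to0$ as $\gamma\to0$, then $w_0$ is unique up to null sets.

**Theorem 4 (Stability).** *We have $\Omega(\gamma)=O(\gamma)$ in each of the following cases.*

1. *$H$ is the mean on a neighborhood of $I$. In this case $w_0=u$ almost everywhere.*
2. *$d=1$ and $f$ is convex or concave.*
3. *$f$ and $d$ are arbitrary, and $u_0$ is replaced by $u_0+\gamma_0$, for almost every $\gamma_0\in\mathbb R$.*

*In case 3, $\Omega(\gamma)\to0$ for all but countably many $\gamma_0$.*

*Proof.* In case 1, for small $|\gamma|$, Theorem 3 and Lemma 4 place $w_\gamma$ between the entropy solutions with data $u_0+\gamma\pm\tau$, for every small $\tau>0$. By conservation of mass it is the entropy solution with datum $u_0+\gamma$, and $\Omega(\gamma)=2T\gamma$.

In case 3, the monotone function $\gamma\mapsto\int_Qw_\gamma$ is differentiable almost everywhere and continuous outside a countable set.

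In case 2, reflect $x$ if necessary to make $f$ convex, and regard all functions as periodic on $\mathbb R$. Write $s(b,a)=H(b,a,1)$. For $-M\le b\le a-j\le a\le M$, Lemma 1 gives

$$0\le s(b+j,a)-s(b,a-j)\le C_1j.$$

Let $\mathrm P(t,r)$ be the statement that

$$\overline w_\gamma(t,x)<\underline w_{-\gamma}(t,x')+L(x-x')\qquad\text{whenever }x-x'\ge r.$$

The statement $\mathrm P(0,3\gamma)$ holds. We claim that $\mathrm P(t_0,r)$ implies $\mathrm P(t,2r)$ for $t_0\le t<t_1=\min\{T,t_0+1/(2C_1L)\}$.

Fix $\ell\ge2r$, and put $j=L\ell$ and $\mathcal I(t)=[r+C_1j(t-t_0),\ell]$. It suffices to prove $\overline w_\gamma(t,x)<\underline w_{-\gamma}(t,x')+j$ for $x-x'\in\mathcal I(t)$. This is true at $t_0$. If it fails later, minimize

$$\Theta=\frac{\operatorname{dist}(x-x',\mathcal I(t))^4+(t-t')^2}{\tau}+\frac1{t_1-t}+\frac1{t_1-t'}$$

over $t,t'\in[t_0,t_1)$, subject to $\overline w_\gamma(z)\ge\underline w_{-\gamma}(z')+j$. For small $\tau$, both times exceed $t_0$.

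With $a=\overline w_\gamma(z)$ and $b=\underline w_{-\gamma}(z')$, apply (6) on $\{\overline w_\gamma\ge b+j\}$ and on $\{\underline w_{-\gamma}\le a-j\}$. Adding gives $\Theta_t+\Theta_{t'}\le C_1j(\Theta_x)_-$. Direct differentiation gives the strict reverse inequality, which proves the claim.

Finitely many iterations yield $\mathrm P(t,C\gamma)$ for all $t<T$. Take $x-x'=C\gamma$ and integrate over $Q$. ∎

### 3.4. The two-sided enclosure

**Theorem 5 (Two-sided error bound).** *For every $f,u_0,T,d,p,\lambda$ as in Section 2, there are $C,\mu_0$ with the following property. Let $\mu\ge\mu_0$ and $\varepsilon=\mu^{-1/500}$. Every $v\in\mathcal A$ with $\delta(v)\le e^{-2\mu T}$ satisfies*

$$\|(v-w_{2\varepsilon})_+\|_1+\|(w_{-2\varepsilon}-v)_+\|_1\le C\varepsilon. \tag{14}$$

*Consequently, with $E_\mu=C\varepsilon+\Omega(2\varepsilon)$, we have $\|v-w_0\|_1\le E_\mu$ and*

$$\|w_0-u\|_1-E_\mu\ \le\ \|v-u\|_1\ \le\ \|w_0-u\|_1+E_\mu. \tag{15}$$

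*Proof.* The consequences follow from $w_{-2\varepsilon}\le w_0\le w_{2\varepsilon}$. By symmetry it suffices to bound the first term of (14). Throughout, $\varepsilon$ is sufficiently small.

**Step 1: reductions.** Clipping $v$ to $I$ does not increase the gap, and shows that the part of $J(v)$ on $\{v\notin I\}$ is at most $\delta(v)$. Since

$$\frac d{dt}\int(v-\max I)_+\,dx=\int_{v>\max I}R_v\,dx,$$

and similarly below $I$, clipping changes $v$ in $L^1$ by at most $C(e^{\mu T}\delta(v))^{1/p}\le\varepsilon$. So assume $v\in I$.

Put $T_1=T-\varepsilon$, and consider the supersolution

$$w(t,x)=\underline w_\varepsilon\big(t+\varepsilon/(4L),x\big),\qquad-\varepsilon/(4L)\le t<T_1.$$

Lemma 4 gives $w\ge u_0+\varepsilon/2$ for $|t|\le\varepsilon/(4L)$. Applied to the same time shift of $\overline w_\varepsilon$, it gives $w\le w_{2\varepsilon}$ for $0\le t<T_1$. It is therefore enough to rule out

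$$\int_{0\le t\le T-2\varepsilon}(v-w)_+>\varepsilon. \tag{16}$$

**Step 2: doubling of variables.** Let $m(z,a)$ be the integral of $(v-a)_+$ over the ball in $Q$ of radius $1/\mu$ about $z$. Cover the domain in (16) by $C\mu^{d+1}$ closed cells of diameter less than $1/\mu$. In the cell with the largest integral, let $z_*$ minimize $w$. Then $m(z_*,w(z_*))\ge\mu^{-d-2}$.

Set

$$K=\varepsilon^{-5},\qquad h=\varepsilon^8,\qquad\rho=\varepsilon^{25},\qquad\eta=\rho^3,$$

$$\Theta(z,z')=\frac{|z-z'|^2}{\varepsilon^3}+\frac{\varepsilon^2}{T_1-t}+\frac{\varepsilon^2}{T_1-t'}.$$

Maximize

$$\frac1\mu\log m(z,a)-t+\eta a-\frac{(w(z')-a)_+^2}{\varepsilon^8}-\Theta(z,z')$$

over $0\le t<T_1$, $a\in[-2M,M]$ and $z'$ in the domain of $w$. Upper semicontinuity and the growth of $\Theta$ provide a maximizer $(z_0,a,z_0')$. The value at $(z_*,w(z_*),z_*)$ is at least $-T-\varepsilon$, and $m\le1$. Hence

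$$|z_0-z_0'|\le C\varepsilon^{3/2},\qquad T_1-t_0\ge c\varepsilon^2,\qquad(w(z_0')-a)_+\le C\varepsilon^4, \tag{17}$$

and

$$m_0:=e^{-\mu t_0}m(z_0,a)\ge e^{-\mu(T+2\varepsilon)}.$$

In particular, $z_0'$ is interior to the domain of $w$.

**Step 3: the hypotheses of Lemma 3.** Put $b'=w(z_0')$, $a'=\max(a,b')$ and $b=\min(a,b')$. The point $z_0'$ minimizes $\Theta(z_0,\cdot)$ on $\{w\le a'\}$, so

$$-\Theta_{t'}+H(b',a',\nabla_x\Theta)\ge0.$$

By (17), the pairs $(b,a)$ and $(b',a')$ differ by at most $C\varepsilon^4$, and $|\nabla_x\Theta|\le C\varepsilon^{-3/2}$. Lemma 1 therefore gives

$$-\Theta_t+H(b,a,-\nabla_x\Theta)\le-\Theta_t-\Theta_{t'}+C\varepsilon^{5/2}\le-\frac{2\varepsilon^2}{T^2}+C\varepsilon^{5/2}\le-Kh.$$

Define $Y$ by

$$KY(z)=\Theta(z_0,z_0')-\Theta(z,z_0')-|z-z_0|^2.$$

On $\mathcal B$, the first two derivatives of $KY$ are bounded by $C\varepsilon^{-4}\le K$. If $\mathcal B$ meets $\{t=0\}$, then $|t_0'|\le C\varepsilon^{3/2}$. In that case $b'\ge u_0(x_0')+\varepsilon/2$, which implies $u_0<b-2\eta$ on $\mathcal B$. Finally, $\rho,\eta\le c_0h^3$ and $C_0\Gamma^4=C_0\varepsilon^{-420}\le\mu$. Thus (8) holds.

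**Step 4: contradiction.** Maximality with $z'=z_0'$ fixed gives, for $z\in\mathcal B$ and $\xi\ge-2M$,

$$m(z,\xi)\,\omega(z)\le m_0\exp\Big(\mu\Big[-|z-z_0|^2+\eta(a-\xi)+\frac{(b'-\xi)_+^2-(b'-a)_+^2}{\varepsilon^8}\Big]\Big).$$

For $\xi>M$ the left side is zero. For $\xi=a+\eta$, the square bracket is at most $-\eta^2$. For $\xi=b-2\eta$ and $z\notin\mathcal B'$, it is at most

$$-\rho^2/4+C\eta\varepsilon^{-4}\le-\eta^2.$$

Cover each domain on the right of (8) by $C\mu^{d+1}$ balls of radius $1/\mu$ centered in that domain. On each ball, $\omega$ is within a factor $e^{K+1}$ of its central value. Likewise, the left side of (8) is at least $e^{-K-1}m_0$. Dividing by $m_0$ and using its lower bound, we obtain

$$1\le e^{\sqrt\mu+2K+2}\big(e^{-\mu T/2}+C\mu^{d+1}e^{-\mu\eta^2}\big).$$

Since $\mu\eta^2=\varepsilon^{-350}$ and $\sqrt\mu=\varepsilon^{-250}$, the right side tends to zero. This rules out (16). ∎

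## 4. Application to Physics-Informed Neural Networks

Consider the hard-constrained ansatz $v=u_0(x)+t\,\mathcal N_\vartheta(t,x)$, where $\mathcal N_\vartheta$ is a tanh network with inputs $t$, $\cos2\pi x_i$ and $\sin2\pi x_i$.

Such networks attain arbitrarily small gaps. Given $v\in\mathcal A$, extend $v-u_0$ by zero to negative times, delay it slightly and mollify. This approximates it uniformly and in $W^{1,p}$ by functions $t\psi$ with $\psi$ smooth. Tanh networks approximate smooth functions in $C^1$ on compact sets [22], and $J$ is continuous under these convergences. Theorem 5 thus applies to all sufficiently wide networks trained sufficiently close to their global infimum.

For fixed $\mu$, including $\mu=0$, a bound on $J$ bounds $\|R_v\|_p$. Clipping to $I$ reduces both the residual and the error. By Theorem 1, if $u$ dissipates entropy, no sequence of networks with bounded loss converges to $u$. Letting $\mu$ grow changes this only for Burgers-type fluxes.

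**Corollary 1 (The usual residual).** *Let $\lambda=0$, and let $v_\mu\in\mathcal A$ have gap at most $e^{-2\mu T}$.*

1. *If $d=1$ and $f$ is convex, then $\|v_\mu-w_0\|_1\le C\mu^{-1/500}$, where $w_0$ solves the law with jump speed $f'\big(\frac{a+b}2\big)$.*
2. *For any $d$ and $f$, the networks converge to the solution of the median law for the data $u_0+\gamma_0$, for all but countably many $\gamma_0$.*
3. *The networks converge to the entropy solution for all Lipschitz data if and only if $f$ is a polynomial of degree at most two.*

*Proof.* Assertions 1 and 2, and sufficiency in 3, follow from Lemma 1 and Theorems 4 and 5. Necessity is proved in Section 6. ∎

## 5. Certificate-Informed Training with a Corrected Loss

Lemma 1 shows how to restore the correct speed.

**Corollary 2 (A strong-form principle for entropy solutions).** *Let $f$, $d$ and $1<p<\infty$ be arbitrary, and fix $\lambda>\operatorname{diam}f'(I)$. For $\mu\ge\mu_0$, every $v\in\mathcal A$ with $\delta(v)\le e^{-2\mu T}$ satisfies*

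$$\|v-u\|_1\le C\mu^{-1/500}.$$

*Proof.* By Lemma 1, $H$ is the mean on a neighborhood of $I$. Apply case 1 of Theorem 4 and then Theorem 5. ∎

For $p=2$, the correction keeps $R_v^2$ where $|R_v|\ge\lambda|\nabla v|$. Elsewhere it uses

$$\frac{R_v^2}2+\frac{\lambda^2|\nabla v|^2}4+\frac{R_v^4}{4\lambda^2|\nabla v|^2}.$$

Only first derivatives occur, and $\lambda$ stays fixed. Conservation and entropy admissibility both emerge from the minimization, also for nonconvex fluxes. Unlike the usual loss, this one does not vanish on nonconstant classical solutions.

**Remark (A test that uses only the network).** For a network clipped to $I$, the proof of Theorem 5 uses the gap only to compare $J(v)$ with $J(v\wedge V_s)$, and with the mirror-image truncations. Once the mollifiers and the cutoff are fixed, $V_s$ is determined by the $2d+5$ real parameters $(z_0,z_0',a,b,s)$. It involves neither $u$ nor $w_\gamma$. Hence $\delta(v)$ may be replaced by the largest decrease of $J$ over this explicit finite-dimensional family. The infimum of $J$ need not be known.

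## 6. Example: A Planar Shock

Suppose a component of $f$, say $f_1$, is not a polynomial of degree at most two. Then $f_1''$ is nonconstant on some open interval on which it does not vanish. Reflecting $x_1$ if necessary, assume it is positive there. Only affine functions have the mean value property, so this interval contains $b<a$ with

$$s_{\rm med}=f_1'\Big(\frac{a+b}2\Big)\ne\frac{f_1(a)-f_1(b)}{a-b}=s_{\rm RH}.$$

For $0<r<1/8$, take a smooth datum $u_0=u_0(x_1)\in[b,a]$ equal to $a$ on $[-\frac14,-r]$ and to $b$ on $[r,\frac14]$. Put $\Lambda=1+\max_{[b-1,a+1]}|f'|$ and $T'=\min\{T,1/(16\Lambda)\}$.

For small $j>0$ and $t<T'$, define $\underline w=b+j$ on the closed strip

$$r+H(b+j,a+j,e_1)\,t\le x_1\le\tfrac14-\Lambda t,$$

and $\underline w=a+j$ elsewhere. This is a supersolution. At the left edge, (6) follows from $H(b+j,a',e_1)\le H(b+j,a+j,e_1)$ for $b+j\le a'<a+j$. At the right edge it follows from $|H|\le\Lambda$. A symmetric subsolution equals $a-j$ on the left plateau and $b-j$ elsewhere.

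Write $s=H(b,a,e_1)$. By Lemma 4, as $\gamma\to0$,

$$w_\gamma\to a\ \text{ on }\{-\tfrac14+\Lambda t<x_1<st-r\},\qquad w_\gamma\to b\ \text{ on }\{st+r<x_1<\tfrac14-\Lambda t\}.$$

For large $\lambda$, this describes $u$, with $s=s_{\rm RH}$. For $\lambda=0$, it describes the networks of Corollary 1 through (14), with $s=s_{\rm med}$. Therefore

$$\liminf_{\mu\to\infty}\|v_\mu-u\|_1\ge(a-b)\int_0^{T'}\big(|s_{\rm med}-s_{\rm RH}|\,t-2r\big)_+\,dt.$$

The right side is positive for small $r$, which completes the proof of Corollary 1.

For instance, take $f(u)=u^3/3$ with states $a=3$ and $b=1$. The true shock has speed $13/3$. The limit of the optimally trained networks has speed $4$, for every $1<p<\infty$. For Burgers' equation the two speeds agree, so that benchmark cannot reveal the defect.

## 7. Discussion and Conclusion

Past shock formation, the size of the strong residual bounds the error from below, and in inverse proportion. Upper information comes from near-optimality. With a strong causal weight, the networks are enclosed by solutions of a law whose shock speed minimizes an average cost over the characteristic speeds in the jump. Every $L^p$ residual with $1<p<\infty$ selects the median. The corrected loss selects the mean, and with it the entropy solution.

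### Limitations and admissible model classes

Theorem 1 covers systems. The other results use the order structure of scalar equations on periodic domains. They concern exactly integrated losses and do not assert that a particular optimizer reaches the required gap.

The exponent $1/500$ has not been optimized, and the constants have not been evaluated. For the median law outside cases 1 and 2 of Theorem 4, uniqueness is proved only after excluding countably many additive shifts of the datum. The enclosure (14) and Corollary 2 hold without this exception.
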